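# Hierarchical VISER: The Complexity of Information Asymmetry Beyond Two Players

Claude

*Autonomous unpublished manuscript*

## Abstract

VISER is a solution concept for two-player games in which one player knows both payoff matrices and the other knows only its own. Both players can compute their strategies by linear programming (LP). We determine how far this tractability extends when many exactly worst-case rational players are partially ordered by their knowledge of payoffs. For every fixed order, we classify the problem of deciding each player's guaranteed payoff in a normal-form game. In particular, the best-informed of $N\ge3$ totally ordered players faces a $\Pi^p_{N-2}$-complete problem. When the number of players is part of the input, normal-form games with two actions per player remain tractable, but three actions make the problem complete for polynomial time with logarithmically many alternations. For three-action graphical games it is complete for exponential time with polynomially many alternations, so it provably lies outside NP. In polymatrix games LP duality applies at every level of the order, yet the problem is EXP-complete with a bounded number of actions.

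## 1 Introduction

Information advantages often come in layers: an attacker studies a defender, and a third party studies them both. McMahan, Wu, Chen, Zhu and Xie [1] analyze a single layer. Their *victim* knows only its own payoffs and plays some maximin strategy. Their *exploiter* knows everything except which maximin strategy is used, and optimizes against the worst one. The resulting concept, VISER, is computable by two LPs, and they leave games with more players open. The exploiter's reasoning can be repeated at every layer, and each player still maximizes a concave function over a simplex. Does the computation remain easy?

**Prior work.** VISER belongs to the worst-case approach to incomplete information developed by Aghassi and Bertsimas [2]. Its algorithms were later adapted to misinformation attacks [3], again for two players. We know of no earlier lower bound for a many-player version. Fayaz-Bakhsh and Fazli [4] study the complexity of rationalizability on networks, including hierarchies, but their networks specify whose *strategies* a player observes.

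The closest complexity results concern sequential commitment. Optimal commitment is NP-hard with three players [5]. Jeroslow [6] proved that $k$-level linear programming is $\Sigma^p_{k-1}$-hard, and Sugishita and Carvalho [7] proved the matching upper bound. There, a leader changes its followers' problems and so optimizes over a nonconvex set. In our setting nobody influences anybody else's choice, and every solution set is convex. With three actions it is a convex polygon.

We use several known tools. Separating points by Hamming distance follows the canonical cuts of Balas and Jeroslow [8], and lifting numbers to a parabola is standard in computational geometry. Computation with sets of integers goes back to Stockmeyer and Meyer [9]; see also McKenzie and Wagner [10]. Lower bounds from arithmetic on doubly exponential ranges are due to Fischer and Rabin [11] and Berman [12]. Our polymatrix reduction uses the machine simulation of Siegelmann and Sontag [13] and removes subtraction in the manner of Balaji et al. [14].

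**Our contributions.** We extend VISER to any commonly known partial order of payoff knowledge and prove matching upper and lower bounds. First, (i) for a fixed order, a player's problem is in P if it knows at most one other player's payoffs. Otherwise it is complete for a level of the polynomial hierarchy that we identify. Even in the original two-player model, deciding whether all VISER outcomes give the victim a prescribed payoff is coNP-complete. Second, (ii) we show that VISER polygons of three-action players can evaluate first-order arithmetic on exponentially long integers. This gives our main theorem, which includes an unconditional lower bound for graphical games. Third, (iii) for polymatrix games, the LP method of [1] is polynomial for orders of bounded height, and the problem is EXP-complete when the height is unbounded.

## 2 Preliminaries

**Games.** There are $N$ players. Player $i$ has $n_i\ge2$ actions, mixed strategies $\Delta(n_i)$, and a rational payoff function $u_i$, extended multilinearly. Any rational function of the mixed strategies that is affine in each of them separately is such a payoff function.

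A *normal-form* game lists the payoffs of all $T=\prod_i n_i$ pure profiles. A *graphical* game lists $u_i$ only as a function of the players it depends on. In a *polymatrix* game, $u_i=\sum_{j\ne i}x_i^\top A^{ij}x_j$. Numbers are written in binary, and $\mathbb N$ includes $0$.

**Two-Player VISER.** For a bimatrix game $(A,B)$, the VISER pairs of [1] form the set $X^*\times\mathrm{BR}(X^*)$, where
$$X^*=\arg\max_x\min_y x^\top Ay,\qquad \mathrm{BR}(X^*)=\arg\max_y\min_{x\in X^*}x^\top By .$$

**Complexity Classes.** Let $\mathrm{AP}(\log)$ be the class decided by alternating Turing machines in polynomial time with logarithmically many alternations. It contains the polynomial hierarchy and is contained in PSPACE. Let $\mathrm{AEXP}(\mathrm{poly})$ be the class for time $2^{\mathrm{poly}}$ and polynomially many alternations. It contains NEXP and coNEXP. Completeness refers to polynomial-time many-one reductions.

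## 3 Hierarchical VISER: Extending the Solution Concept

A *hierarchy* is a strict partial order $\prec$ on the players, numbered so that $j\prec i$ implies $j<i$. A *chain* is a total order. The *height* of a hierarchy is the number of players in its largest totally ordered subset.

**Assumption 1** (Hierarchical Knowledge). Player $i$ knows $u_i$ and every $u_j$ with $j\prec i$, and knows nothing about the other payoffs. Each player maximizes its worst-case payoff given its information and may break ties arbitrarily. These rules, the action sets and $\prec$ are common knowledge.

**Definition 1** (Hierarchical VISER). For $i=1,\dots,N$, let $U_{ij}=X_j$ if $j\prec i$, and $U_{ij}=\Delta(n_j)$ otherwise. Put $U_i=\prod_{j\ne i}U_{ij}$ and
$$p_i=\max_{x\in\Delta(n_i)}\min_{v\in U_i}u_i(x,v),\qquad X_i=\arg\max_{x\in\Delta(n_i)}\min_{v\in U_i}u_i(x,v).$$
The elements of $X_i$ are the *VISER strategies* of player $i$.

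For a two-player chain, $X_1=X^*$ and $X_2=\mathrm{BR}(X^*)$. The justification given in [1] carries over to any hierarchy.

**Observation 1** (Player Behavior). *Under Assumption 1, the profiles that player $i$ cannot rule out are exactly those in $U_i$. Its rational strategies are therefore exactly those in $X_i$.*

**The Computational Problem.** The problem VALUE asks, given a game, a hierarchy, a player $i$ and a rational $\theta$, whether $p_i\ge\theta$.

All our reductions to VALUE give player $i$ a *safe* action that always pays $1/2$. In yes-instances $p_i\ge1$. In no-instances $p_i=1/2$, and the safe action is the only VISER strategy. Hence the lower bounds also apply to finding any one VISER strategy.

**Proposition 1.** *Suppose all payoffs are integers of absolute value at most $2^L$, and let $b=T^2(L+\lceil\log_2(T+1)\rceil)$. Every $X_i$ is a nonempty polytope. The coordinates of each vertex, together with $p_i$, have a common denominator at most $2^b$. Moreover, VALUE is decidable with $O(N)$ alternations in time polynomial in $T$ and the input length.*

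**Imposing Constraints.** Uncertainty about one opponent can confine a player to a prescribed convex set.

**Lemma 1.** *Let $s\ne i$ be a player with actions $0,\dots,m$ and $U_{is}=\Delta(m+1)$, and write $t$ for its strategy. Let $f_1,\dots,f_m$ be payoff functions that do not depend on $t$, and set $u_i=\sum_{k=1}^m t_kf_k$. If*
$$\{x\in\Delta(n_i): f_k(x,v)\ge0\ \text{ for all } k \text{ and all } v\in U_i\}$$
*is nonempty, then it equals $X_i$.*

## 4 Lower Bounds for a Fixed Number of Players

Define the *rank* of a player by $r(i)=0$ if at most one $j$ satisfies $j\prec i$, and $r(i)=1+\max_{j\prec i}r(j)$ otherwise. We show that each unit of rank evaluates one quantifier.

**Quantified Formulas.** For fixed $r\ge1$, it is $\Pi^p_r$-complete [15] to decide sentences
$$\neg\exists z_r\ \neg\exists z_{r-1}\cdots\neg\exists z_1\ F(z_1,\dots,z_r),\tag{1}$$
where $F$ is a 3-CNF. We may assume that each block $z_k$ has at least two variables and each clause has three distinct variables.

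Let $d$ be the total number of variables, and let $J_k$ index those in blocks $k+1,\dots,r$. Let $S_0\subseteq\{0,1\}^d$ be the set of assignments satisfying $F$. Let $S_k$ be the set of assignments that agree on $J_k$ with no member of $S_{k-1}$. Then (1) holds exactly when $S_{r-1}=\varnothing$.

**Separating Polytopes.** For $x,y\in[0,1]^d$, put
$$h_J(x,y)=\sum_{l\in J}\big(x_l(1-y_l)+(1-x_l)y_l\big),$$
and write $h$ when $J$ contains every index. A set $P\subseteq[0,1]^d$ *separates* $S\subseteq\{0,1\}^d$ if $S\subseteq P$ and $h(s,y)\ge1$ for all $s\in\{0,1\}^d\setminus S$ and $y\in P$.

Let $P_0$ be the subset of the cube on which the literals of each clause sum to at least $1$. For $1\le k<r$, let
$$P_k=\{x\in[0,1]^d:\ h_{J_k}(x,\sigma)+h(\sigma,y)\ge1\ \text{ for all }\sigma\in[0,1]^d,\ y\in P_{k-1}\}.\tag{2}$$

**Proposition 2.** *For $0\le k<r$, the set $P_k$ is nonempty and separates $S_k$.*

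The constraint in (2) is affine in each of $x,\sigma,y$. Lemma 1 therefore makes $P_k$ the VISER set of a player who knows the players choosing $\sigma$ and $y$.

**Theorem 1.** *Fix a hierarchy and a player $i$. For normal-form games, VALUE is in P if $r(i)=0$ and is $\Pi^p_{r(i)}$-complete otherwise. In particular, it is $\Pi^p_{N-2}$-complete for the last player of a chain of $N\ge3$ players.*

**The Observer's Problem.** One purpose of VISER in [1] is to let an outside observer predict play. An observer must reason about both players' solution sets, just as a player of rank one does.

**Corollary 1.** *Given a bimatrix game and a rational $\theta$, it is coNP-complete to decide whether $x^\top Ay\ge\theta$ for every VISER pair $(x,y)$.*

## 5 Lower Bounds for Three-Action Games

Section 4 uses a coordinate for every variable. We now store an entire computation in a polygon.

All players have actions $0,1,2$ and form a chain. Player 1 has payoff zero, so $X_1=\Delta(3)$, and it serves as player $s$ in Lemma 1. The *cone* of a player is the cone in $\mathbb R^3_{\ge0}$ generated by its VISER strategies. By Lemma 1, we can append a player whose cone is
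$$\{x\in\mathbb R^3_{\ge0}: f_1(x,y,y')\ge0,\ f_2(x,y,y')\ge0\ \text{ for all } y\in K,\ y'\in K'\},\tag{3}$$
provided this cone is nonzero. Here $K,K'$ are the cones of two earlier players other than player 1, and each $f_k$ is linear in each argument that it uses. To use a cone twice, we first append a copy of its player. Every payoff depends on at most three other players.

**Arithmetic on a Parabola.** Write $\hat a=(1,a,a^2)$ and $e=(0,0,1)$. The *hull* of a finite nonempty set $R\subseteq\mathbb N$ is
$$C(R)=\mathrm{cone}\big(\{\hat a:a\in R\}\cup\{e\}\big).$$
Addition and multiplication become bilinear on the parabola. Define
$$y\oplus y'=(y_0y'_0,\ \ y_1y'_0+y_0y'_1,\ \ y_2y'_0+2y_1y'_1+y_0y'_2),$$
$$y\odot y'=(y_0y_0',\ y_1y_1',\ y_2y_2').$$
Then $\hat a\oplus\hat c=\widehat{a+c}$ and $\hat a\odot\hat c=\widehat{ac}$. For sets, $R+R'$, $R-R'$ and $R\cdot R'$ denote all pairwise sums, differences and products.

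**Proposition 3.** *If $|R|\le2$, then $O(1)$ new players suffice to obtain a player with cone $C(R)$. Given players with cones $C(R)$ and $C(R')$, the same holds for $C(R+R')$ and $C(R\cdot R')$.*

**Negation by Best Response.** To handle quantifiers we also need complements. Consider the symmetric bilinear form
$$\Gamma(x,y)=x_2y_0-2x_1y_1+x_0y_2-x_0y_0,$$
which satisfies $\Gamma(\hat a,\hat c)=(a-c)^2-1$. On lifted integers it is negative exactly when they are equal.

**Definition 2** (Encoding). A cone $K\subseteq\mathbb R^3_{\ge0}$ *encodes* $S\subseteq\mathbb N$ if

- (E1) $\hat a\in K$ for every $a\in S$, and
- (E2) $\Gamma(\hat a,y)\ge0$ for every $a\in\mathbb Z\setminus S$ and $y\in K$.

In that case, for $a\in\mathbb N$, we have $\hat a\in K$ exactly when $a\in S$. The cone may have many extreme rays off the parabola, and (E2) ensures that they do not disturb later steps. A worst-case best response with respect to $\Gamma$ exchanges the roles of the two conditions.

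**Proposition 4.** *The hull $C(R)$ encodes $R$. Given players whose cones encode $S$ and $S'$, and a player with cone $C(R)$, one can encode each of*
$$\mathbb N\setminus(S\cup S'),\qquad \mathbb N\setminus(S+R),\qquad \mathbb N\setminus(S-R)$$
*with $O(1)$ new players. Hence the same holds for complements, unions, intersections and $(S\pm R)\cap\mathbb N$.*

**An Example.** Let $M_k=2^{2^k}$ and $D_k=\{0,\dots,M_k-1\}$. Starting from $\{2\}$ and $\{0,1\}$, the recurrences
$$\{M_{k+1}\}=\{M_k\}\cdot\{M_k\},\qquad D_{k+1}=D_k+\{M_k\}\cdot D_k\tag{4}$$
give the hulls of $\{M_n\}$ and $D_n$ with $O(n)$ players. A constant number of further players encode the complement of $\{0,1\}\cup\big((\{2\}+D_n)\cdot(\{2\}+D_n)\big)$. For a natural number $a<2^{2^n}$, the strategy proportional to $(1,a,a^2)$ is then a VISER strategy of the last player exactly when $a$ is prime.

**Evaluating Sentences.** The same operations handle any arithmetic property. Consider first-order sentences whose atoms are $z=z'$, $z=z'+z''$, $z=z'z''$, and $z=c$ for a constant $c$. A constant is written in binary but counts as one symbol.

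**Proposition 5.** *Fix $w$. Let $\psi$ be a sentence with $s$ symbols, at most $w$ variable names, and constants in $D_n$. In time polynomial in $n$ and the binary length of $\psi$, one can construct a three-action graphical game on a chain of $N=O(n+s)$ players with the following properties.*

- *Each payoff depends on at most three other players, all earlier in the chain.*
- *The last player has payoffs in $[0,2]$ and a safe action.*
- *If $\psi$ is true over $D_n$, then $p_N=1$. Otherwise $p_N=1/2$, and only the safe action is optimal.*

Thus $N$ players can perform $\Omega(N)$ quantifier alternations over integers with $2^{\Omega(N)}$ bits. Up to constants in the exponent and the number of alternations, this matches Proposition 1.

**Theorem 2.** *Let the number of players and the hierarchy be part of the input.*

1. *For normal-form games with two actions per player, VALUE is in P.*
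2. *For normal-form games, VALUE is $\mathrm{AP}(\log)$-complete.*
3. *For graphical games, VALUE is $\mathrm{AEXP}(\mathrm{poly})$-complete. In particular, it is in neither NP nor coNP.*

*Both lower bounds hold for chains with three actions per player in which each payoff depends on at most three other players. They hold even for distinguishing $p_N=1$ from $p_N=1/2$ when $u_N$ takes values in $[0,2]$.*

Under complete information these hard instances are trivial. Letting the players best-respond in order produces a pure Nash equilibrium.

## 6 Linear Programs and Their Limits in Polymatrix Games

The preceding lower bounds use payoffs that multiply the strategies of several opponents. Polymatrix games have no such terms.

**Iterated Duality.** Here the minimum over $U_i$ splits into one LP per opponent. Each can be dualized as in [1], which describes $X_i$ as the projection of an explicit polyhedron. The next player can then repeat the step.

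**Proposition 6.** *For a polymatrix game of input length $I$ and a hierarchy of height $H$, every $p_i$ and one VISER strategy per player can be computed in time $I^{O(H^2)}$.*

**Repeated Squaring.** These LPs grow because a player may use two copies of an earlier player's description. We show that no algorithm avoids superpolynomial growth. Two copies of a polyhedral relation can be composed, so $O(m)$ players can describe $2^m$ steps of a machine.

**Theorem 3.** *For polymatrix games, VALUE is in P for hierarchies of any fixed height and is EXP-complete in general. Hardness holds for chains in which the number of actions is bounded by an absolute constant and each payoff depends on at most two other players.*

## 7 Conclusions

We determined the complexity of VISER for hierarchies of payoff knowledge. Unless $\mathrm P=\mathrm{NP}$, the polynomial-time guarantee of [1] extends to general normal-form games on a fixed hierarchy exactly when nobody knows the payoffs of two other players. With many players, three actions suffice for the full complexity of the problem. For graphical and polymatrix games, polynomial-time algorithms are ruled out without any complexity assumption.

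**Future Work.** Our constructions rely on ties and on exact optimization by the less-informed players. They do not settle the complexity when every player accepts any $\epsilon$-optimal strategy, for a fixed $\epsilon>0$ and bounded payoffs. We also do not know the smallest number of actions for which Theorem 3 holds.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Observation 1.** Use induction on $i$. If $j\prec i$, the rational strategies of $j$ form $X_j$. This set depends only on the payoffs of $j$ and the players below $j$, all of which $i$ knows by transitivity. Since ties are broken arbitrarily, $i$ can exclude no element of $X_j$.

Player $i$ also cannot exclude that all its remaining opponents have payoff zero. In that case all their strategies are rational, and the sets $X_j$ with $j\prec i$ are unchanged. ∎

**Proof of Proposition 1.** Put $L'=L+\lceil\log_2(T+1)\rceil$. Suppose that each $X_j$ with $j<i$ is a nonempty polytope, each vertex of which has a common denominator at most $2^{b_j}$. Let $s_{i-1}=b_1+\dots+b_{i-1}$.

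A multilinear function on $U_i$ attains its minimum at a tuple of vertices. Thus $X_i\times\{p_i\}$ is the optimal face of the feasible, bounded LP
$$\max z\quad\text{s.t.}\quad x\in\Delta(n_i),\quad z\le u_i(x,v)\ \text{ for every vertex tuple } v\in U_i.\tag{5}$$
Multiply each row by the product of the denominators in $v$. Its entries become integers of absolute value at most $2^{L+s_{i-1}}$.

There are $n_i+1$ variables. By Cramer's rule, every vertex has a common denominator at most $2^{b_i}$, where $b_i=(n_i+1)(L'+s_{i-1})$. Hence
$$L'+s_i=(n_i+2)(L'+s_{i-1})\le n_i^2(L'+s_{i-1}),$$
and $s_N\le T^2L'=b$.

Call a profile *short* if each of its strategies has a common denominator at most $2^b$. A *witness* for $i$ is a nonempty set $W\subseteq U_i$ of at most $n_i+1$ short profiles. Its value
$$\mathrm{val}(W)=\max_x\min_{v\in W}u_i(x,v)$$
is computable by LP and is at least $p_i$. By the minimax theorem and Carathéodory's theorem, some witness consisting of vertex tuples has value exactly $p_i$. Therefore
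$$p_i<\theta\iff\text{some witness } W \text{ has } \mathrm{val}(W)<\theta,\tag{6}$$
$$x\in X_i\iff\text{some witness } W \text{ has } \mathrm{val}(W)\le u_i(x,v)\text{ for all short } v\in U_i.\tag{7}$$

An alternating machine evaluates (7) as follows. It guesses a nonempty set $W$ of at most $n_i+1$ short profiles and then chooses universally between two checks.

- It universally selects $v\in W$ and $j\prec i$, and recursively verifies $v_j\in X_j$.
- It universally selects a short profile $v$ and accepts if the inequality holds. Otherwise it guesses $j\prec i$ and verifies $v_j\notin X_j$ by the dual procedure.

Each call uses $O(1)$ alternations and $\mathrm{poly}(T,L)$ time before passing to a single call for a smaller index. The same method evaluates (6) and its negation. ∎

**Proof of Lemma 1.** The worst-case payoff of $x$ is $\min\{0,\ \min_{k,v}f_k(x,v)\}$. It is never positive, and it is zero exactly on the displayed set. ∎

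### A.2 Proofs for Section 4

**Proof of Proposition 2.** The center of the cube lies in $P_0$. It also lies in $P_k$ for $1\le k<r$, since there $h_{J_k}(x,\sigma)=|J_k|/2\ge1$.

Clearly $S_0\subseteq P_0$. If $s$ violates a clause and $y\in P_0$, then $h(s,y)$ is at least the sum of that clause's literals at $y$, which is at least $1$.

Now suppose $P_{k-1}$ separates $S_{k-1}$, and let $s\in S_k$. The constraint in (2) is affine in $\sigma$, so it suffices to check Boolean $\sigma$. If $\sigma$ differs from $s$ on $J_k$, then $h_{J_k}(s,\sigma)\ge1$. Otherwise $\sigma\notin S_{k-1}$, so $h(\sigma,y)\ge1$. Both terms are nonnegative, and hence $s\in P_k$.

If $s\notin S_k$, choose $s'\in S_{k-1}$ agreeing with $s$ on $J_k$. Taking $\sigma=y=s'$ in (2) gives $h(s,x)\ge h_{J_k}(x,s')\ge1$ for every $x\in P_k$. ∎

**Proof of Theorem 1.**

*Rank zero.* If $i$ knows no other player's payoffs, then (5) has one payoff constraint for each pure profile of its opponents and is solvable in polynomial time.

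Suppose $i$ knows exactly one other player $j$. By transitivity, $j$ knows no other player, so $X_j$ has a polynomial-size inequality description. For each pure profile $c$ of the remaining players, dualize the minimum in the constraint
$$z\le\min_{y\in X_j}u_i(x,y,c),$$
as in [1]. This gives a polynomial-size LP that computes $p_i$ and decides membership in $X_i$.

*Upper bound.* We show by induction that $p_i$ can be computed, and membership in $X_i$ decided, in polynomial time with a $\Sigma^p_{r(i)}$ oracle.

Let $r=r(i)\ge1$. All $j\prec i$ have rank at most $r-1$, so membership in $U_i$ is decidable in polynomial time with a $\Sigma^p_{r-1}$ oracle. By (6), the question "$p_i<\theta$?" is in $\Sigma^p_r$. So is the question "$\min_{v\in U_i}u_i(x,v)<\theta$?", by guessing a short profile. Binary search and the denominator bound recover $p_i$ exactly, and one more query decides whether $x\in X_i$. This completes the induction and places VALUE in $\Pi^p_r$.

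*Lower bound.* Choose $i_1\prec\dots\prec i_r=i$ with $r(i_k)=k$, and two distinct players $i_0,c\prec i_1$.

Give each of $c,i_0,\dots,i_{r-1}$ a set of $2d$ actions. Identify $y\in[0,1]^d$ with the strategy $\iota(y)=(y,\mathbf 1-y)/d$. Within the simplex, this copy of the cube is defined by
$$x_l+x_{d+l}-1/d\ge0\qquad(l=1,\dots,d).\tag{8}$$
The cube coordinates $y_l=d\,x_l$ are linear in the strategy.

None of these players knows $u_i$. We can therefore use $i$ as player $s$ in Lemma 1 for all of them, giving it polynomially many actions and padding with zero constraints. Impose (8) on each of them. In addition, impose the clause inequalities on $i_0$. For $1\le k<r$, impose the constraint of (2) on $i_k$, with $\sigma$ chosen by $c$ and $y$ by $i_{k-1}$. By Lemma 1 and Proposition 2, $X_c$ is the whole cube and $X_{i_k}=\iota(P_k)$ for $k<r$.

Player $i$ receives $1/2$ from action $0$. From every other action it receives $h(\sigma,y)$, with $\sigma$ chosen by $c$ and $y$ by $i_{r-1}$. All unused players have two actions and payoff zero. Since $N$ is fixed, the normal form has polynomial size.

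If $S_{r-1}=\varnothing$, then $h(\sigma,y)\ge1$ for all $y\in P_{r-1}$ and all Boolean $\sigma$, and hence for all $\sigma$ in the cube. Thus $p_i\ge1$. Otherwise, $\sigma=y\in S_{r-1}$ gives $h=0$. Then $p_i=1/2$, and only action $0$ is optimal. ∎

**Proof of Corollary 1.** The minimum of $x^\top Ay$ over VISER pairs is attained at a pair of vertices. These are short, and their membership can be checked by LP. So the problem is in coNP.

For hardness, take a 3-CNF with its polytope $P_0$. Give the victim $3d+1$ actions, and consider the strategies
$$Z=\{\tfrac12(\iota(y),t): y\in P_0,\ t\in\Delta(d+1)\}.$$
This set is nonempty and is defined in the simplex by polynomially many affine inequalities $g(x)\ge0$. Both $y$ and $t=(t_0,\dots,t_d)$ are linear functions of $x$.

The exploiter has one column in which the victim receives $0$, and one column for each $g$ in which the victim receives $g(x)$. It also has $2d$ main columns, whose mixtures determine a point $\sigma$ as above. On these the victim receives $\kappa+h(\sigma,y)$, where $\kappa$ is large enough to make all their entries nonnegative. The victim's maximin value is then $0$, and $X^*=Z$.

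Give the exploiter the payoff $\sum_{l=1}^dt_lf_l$, where $f_l$ is the left side of (8) evaluated on its main columns. As in Lemma 1, $\mathrm{BR}(X^*)$ is defined by (8). It is therefore the cube, with no weight on the other columns.

The victim's least payoff over VISER pairs is $\kappa+\min_{\sigma\in[0,1]^d,\,y\in P_0}h(\sigma,y)$. This is at least $\kappa+1$ exactly when the formula is unsatisfiable. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 3.** Let $R''$ be the set whose hull is wanted. If it is given explicitly with at most two elements, put $G=\{\hat a:a\in R''\}$. Otherwise let $G$ be the image of $C(R)\times C(R')$ under $\oplus$ or $\odot$.

Both maps send any pair of generators that includes $e$ to a nonnegative multiple of $e$. By bilinearity, $\mathrm{cone}(G\cup\{e\})=C(R'')$ in every case.

Write $\langle q,x\rangle_\pm=\pm(q_0x_0-q_1x_1)+q_2x_2$. Using (3), append two players with cones
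$$Q^\pm=\{q\ge0:\langle q,g\rangle_\pm\ge0\text{ for all } g\in G\},$$
and a third with cone
$$K=\{x\ge0:\langle q,x\rangle_+\ge0,\ \langle q',x\rangle_-\ge0\text{ for all } q\in Q^+,\ q'\in Q^-\}.$$
All three cones contain $e$, so they are nonzero. Also $G\subseteq K$, and hence $C(R'')\subseteq K$.

For the reverse inclusion, consider the inequalities
$$x_1-(\min R'')x_0\ge0,\qquad(\max R'')x_0-x_1\ge0,\qquad aa'x_0-(a+a')x_1+x_2\ge0,$$
where $a\le a'$ are equal or consecutive elements of $R''$. They hold on $C(R'')$, and each has the form $\langle q,x\rangle_\pm\ge0$ with $q\ge0$. Thus they hold on $K$.

Let $x\in K$. If $x_0=0$, they force $x_1=0$, so $x$ is a nonnegative multiple of $e$. Otherwise, scale so that $x_0=1$. Then $x_1$ lies in some interval $[a,a']$, and $x$ lies on or above the chord from $\hat a$ to $\hat a'$. In both cases $x\in C(R'')$. ∎

**Proof of Proposition 4.** We have
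$$\Gamma(\hat a,y)=(a^2-1)y_0-2ay_1+y_2,\qquad\Gamma(e,y)=y_0.$$
So (E2) holds automatically for negative integers $a$ when $y\ge0$. The hull $C(R)$ encodes $R$, because $\Gamma(\hat a,e)=1$ and $\Gamma(\hat a,\hat c)\ge0$ for distinct integers $a,c$.

Let $K,K'$ encode $S,S'$. Append a player with cone
$$K_1=\{x\ge0:\Gamma(x,y)\ge0\text{ for all } y\in K\cup K'\},$$
which contains $e$. If $a\in\mathbb N\setminus(S\cup S')$, then (E2) for $K$ and $K'$ gives $\hat a\in K_1$. If $a\in S\cup S'$, then (E1) gives $\hat a\in K\cup K'$, so $\Gamma(\hat a,x)\ge0$ for all $x\in K_1$. Thus $K_1$ encodes $\mathbb N\setminus(S\cup S')$.

For the other two sets, fix a sign and write $\rho^\pm=(\rho_0,\pm\rho_1,\rho_2)$. Append a player with cone
$$K_2=\{x\ge0:\Gamma(x,y\oplus\rho^\pm)\ge0\text{ for all } y\in K,\ \rho\in C(R)\}.$$
It contains $e$, since $\Gamma(e,y\oplus\rho^\pm)=y_0\rho_0$.

It suffices to impose the constraint for the generators of $C(R)$. For $\rho=e$ it reads $x_0y_0\ge0$ and always holds. For $\rho=\hat c$ we use the identity
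$$\Gamma\big(\hat a,\ y\oplus\widehat{\pm c}\big)=\Gamma\big(\widehat{a\mp c},\ y\big).$$
Both sides are linear in $y$ and agree on the parabola, which spans $\mathbb R^3$.

If $a\in\mathbb N\setminus(S\pm R)$, then $a\mp c\in\mathbb Z\setminus S$ for every $c\in R$. So (E2) for $K$ gives $\hat a\in K_2$. If $a=a'\pm c$ with $a'\in S$ and $c\in R$, take $y=\hat a'$ and $\rho=\hat c$. This gives $\Gamma(\hat a,x)\ge0$ for all $x\in K_2$. Hence $K_2$ encodes $\mathbb N\setminus(S\pm R)$. ∎

**Proof of Proposition 5.** Add three scratch variables $z_1,z_2,z_3$, and let $z_1,\dots,z_w$ now denote all the variables. Any addition or multiplication can be tested by existentially copying its arguments into the scratch variables. We may therefore assume that the only arithmetic atoms are $z_3=z_1+z_2$ and $z_3=z_1z_2$. Likewise, we may assume that equality atoms involve distinct variables.

Let $M=M_n$, $D=D_n$ and $\beta=M^2$. Code a tuple $z\in D^w$ by the integer
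$$[z]=1+\beta z_1+\dots+\beta^wz_w,$$
and let $V=\{1\}+\beta D+\dots+\beta^wD$ be the set of all codes. By (4) and Proposition 3, $O(n)$ players give the hulls of $D$, of $V$, and of the singletons $\{\beta^l\}$. The numbers $\beta^l$ are represented by players and never appear as payoffs.

For each subformula $\chi$, we encode $S_\chi=\{[z]:z\in D^w\text{ satisfies }\chi\}$ with $O(1)$ further players.

*Atoms.* Start with the corresponding set in this table.

| Atom | Set |
|---|---|
| $z_l=c$ | $\{1\}+\beta^l\{c\}$ |
| $z_l=z_k$ | $\{1\}+(\beta^l+\beta^k)D$ |
| $z_3=z_1+z_2$ | $\{1\}+(\beta+\beta^3)D+(\beta^2+\beta^3)D$ |
| $z_3=z_1z_2$ | $(\{1\}+\beta D)\cdot(\{1\}+\beta^2D)$ |

The last row uses the identity
$$(1+\beta z_1)(1+\beta^2z_2)=1+\beta z_1+\beta^2z_2+\beta^3z_1z_2.$$
Add $\beta^jD$ for every variable $z_j$ absent from the atom. Proposition 3 gives the hull of the resulting set. Every coefficient of a power of $\beta$ is smaller than $\beta$, so there are no carries. Intersecting with $V$ therefore gives exactly $S_\chi$.

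*Connectives.* Proposition 4 gives unions, intersections and complements relative to $V$.

*Quantifiers.* We claim that
$$S_{\exists z_l\chi}=\big((S_\chi+\beta^lD)-\beta^lD\big)\cap V.$$
A code $[z]$ lies in the right side exactly when $[z]+\beta^la=[z']+\beta^la'$ for some $[z']\in S_\chi$ and $a,a'\in D$. All digits are below $2M\le\beta$, so this forces $z$ and $z'$ to agree outside position $l$. Conversely, if they agree there, take $a=z'_l$ and $a'=z_l$. Proposition 4 now applies. Universal quantifiers follow by negation.

*The last player.* Since $\psi$ is a sentence, $S_{\neg\psi}$ is empty if $\psi$ is true and equals $V$ otherwise. Encode $(S_{\neg\psi}-V)\cap\mathbb N$, which contains $0$ exactly when $\psi$ is false. Let $y$ be the strategy of the player encoding this set, and let $t$ be the strategy of player 1.

The last player receives $1/2$ from action $0$ and $1+t_1(y_2-y_0)$ from the other two actions. If $\psi$ is true, (E2) gives $y_2-y_0=\Gamma(\hat0,y)\ge0$. The other actions then guarantee exactly $1$, so $p_N=1$. If $\psi$ is false, (E1) allows $y=(1,0,0)$. With $t_1=1$ the other actions pay $0$, so $p_N=1/2$ and only action $0$ is optimal.

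The only payoff entries that are not absolute constants come from the vectors $\hat c$ for constants $c$ in $\psi$. The construction therefore takes polynomial time. ∎

For Theorem 2 we use the following result of Bennett and Wrathall; see [16] and [17, Section V.2].

**Fact.** *Let a relation on $\mathbb N$ be decidable by a multitape Turing machine in time linear in the binary length of its arguments. Then it is definable by a first-order formula over $(\mathbb N,0,1,+,\times,\le)$ in which every quantifier is bounded by a term.*

**Proof of Theorem 2.**

*Upper bounds.* Clearing denominators makes all payoffs integers, with $L$ polynomial in the input length.

With two actions per player, every $X_j$ has at most two vertices. So (5) has at most $2^{N-1}\le T$ payoff constraints, and their entries have polynomial length by Proposition 1. Solving these LPs in order, and finding the endpoints of each optimal set, proves part 1.

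For normal-form games, $T$ is at most the input length and $N\le\log_2T$. For graphical games, $T$ is at most exponential in the input length. The upper bounds in parts 2 and 3 follow from Proposition 1.

*Lower bounds.* Fix an alternating machine with binary branching, and an input $\omega$. Suppose it runs for at most $\ell=2^m\ge|\omega|$ steps in at most $k$ phases, the first of which is existential. For $\mathrm{AP}(\log)$ we can take $m,k=O(\log|\omega|)$. For $\mathrm{AEXP}(\mathrm{poly})$ we can take both polynomial in $|\omega|$.

The machine accepts exactly when
$$\exists y_1\,\forall y_2\cdots Q_ky_k\in\{0,1\}^\ell:\ \text{the run that takes its choices in phase } j \text{ from } y_j \text{ accepts.}$$
Let $\Lambda=2^\ell$, and let $W$ and $Z$ have binary expansions $1\omega$ and $1y_1\cdots y_k$. The condition on the run is a relation $P(W,\Lambda,Z)$. It is decidable in linear time by simulating the run, using the $\ell$ zeros of $\Lambda$ as a clock and to measure blocks of $Z$, and rejecting malformed inputs. By the Fact, $P$ is defined by a fixed bounded formula.

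All three arguments are smaller than $\Lambda^{k+1}$. Hence there is a constant $\gamma\ge1$ such that every quantified variable and every subterm of this formula stays below $\Lambda^{\gamma(k+1)}$. Put $n=m+\lceil\log_2(\gamma(k+1))\rceil$, so that all these numbers lie in $D_n$. Name each subterm by an existentially quantified variable, and express $\le$ through addition. This gives a fixed formula in the syntax of Proposition 5 that defines $P$ over $D_n$ on the relevant arguments.

Now define
$$\chi_0(\Lambda):\ \Lambda=2,\qquad\chi_{j+1}(\Lambda):\ \exists\Lambda'\,\big(\chi_j(\Lambda')\wedge\Lambda=\Lambda'\Lambda'\big),$$
$$\psi_k(Z):\ P(W,\Lambda,Z),\qquad\psi_{j-1}(Z):\ Q_j\,y<\Lambda\ \ \exists Z'\,\big(Z'=\Lambda Z+y\wedge\psi_j(Z')\big),$$
with $W$ a constant. The machine accepts exactly when $\exists\Lambda\,(\chi_m(\Lambda)\wedge\psi_0(1))$ is true over $D_n$.

By alternating between two names in each recursion, this sentence can be written with $O(1)$ variable names and $O(m+k)$ symbols. Proposition 5 turns it, in polynomial time, into a graphical game with $N=O(m+k)$ players. This proves hardness in part 3. The nondeterministic time hierarchy theorem then excludes membership in NP and in coNP.

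When $m,k=O(\log|\omega|)$, the full normal form has $N3^N=\mathrm{poly}(|\omega|)$ entries, each of polynomial length. This proves hardness in part 2. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.** Fix $i$. Suppose each $U_{ij}$ is given as $\{y:\exists\xi\ \ E_jy+F_j\xi\ge g_j\}$, which is immediate when it is a simplex. This set is nonempty and bounded, so LP duality gives
$$\min_{y\in U_{ij}}x^\top A^{ij}y=\max\{g_j^\top\lambda_j:\ \lambda_j\ge0,\ E_j^\top\lambda_j=(A^{ij})^\top x,\ F_j^\top\lambda_j=0\}.$$
Thus $p_i$ is the maximum of $\sum_jg_j^\top\lambda_j$ under these constraints and $x\in\Delta(n_i)$. Adding $\sum_jg_j^\top\lambda_j\ge p_i$ describes $X_i$ in the required form.

Each level of the hierarchy multiplies the number of variables and constraints by at most $O(I)$, so that number is $I^{O(H)}$. Up to sign, every coefficient is $0$, $1$, an input entry, or an earlier value $p_j$. By Cramer's rule, each level multiplies the maximum coefficient length by at most $I^{O(H)}$. All the LPs therefore have length $I^{O(H^2)}$. ∎

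For the lower bound, label a player's actions by vectors in $\mathbb R^d$, and let $v(x)$ be the expected label under $x$. Player $i$ *realizes* a polyhedral cone $K$ if, for some labelling, $v(X_i)$ contains $0$ and generates $K$. Write $K^*=\{q:q^\top y\ge0\text{ for all }y\in K\}$. New players are appended to a chain.

**Lemma 2.** *In bounded dimension, every fixed rational polyhedral cone can be realized. Moreover, duals, intersections, rational linear images and rational linear preimages of realized cones can be realized. Each operation uses $O(1)$ new players with $O(1)$ actions, whose polymatrix payoffs depend on at most two other players.*

*Proof.* For a fixed cone, use a player with payoff zero whose labels are $0$ and the cone's generators. For a linear image, apply the map to the labels.

Suppose two distinct players realize $K$ and $K'$, with expected labels $v'$ and $v''$. If necessary, copy a player to make them distinct. Give a new player $2d$ actions labelled by the signed unit vectors, and the payoff $v^\top v'+v^\top v''$.

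Each of $v',v''$ can be zero. So the new player's worst-case payoff is at most $0$, with equality exactly when $v\in K^*\cap K'^*$. Its expected labels fill the unit $\ell_1$ ball, and hence it realizes $K^*\cap K'^*$. Omitting the second term gives $K^*$.

Intersections follow from $K^{**}=K$. Preimages follow from $\{y:Ey\in K\}=(E^\top K^*)^*$. ∎

Consequently, a cone defined from a bounded number of realized cones, in bounded dimension, by conjunction, linear substitution and existential quantification costs $O(1)$ players.

**Proof of Theorem 3.** Both upper bounds follow from Proposition 6. For hardness, fix a deterministic Turing machine that decides an EXP-complete language within $2^m$ steps, where $m=\mathrm{poly}(|\omega|)$. We may assume it has one binary tape with blank symbol $0$, that inputs are suitably encoded, and that halting configurations repeat forever.

*One step as a piecewise-linear map.* Following [13], store the state as a unit vector and keep one coordinate equal to $1$. View the tape as two stacks, and store a stack $s_1s_2\cdots$ as
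$$a=\sum_{j\ge1}(2s_j+1)4^{-j}\in[1/3,1].$$
Write $a_+=\max(a,0)$. The top bit is $s_1=(4a-2)_+-(4a-3)_+$. Popping gives $4a-2s_1-1$, and pushing $s$ gives $(a+2s+1)/4$.

For $a\in[0,1]$ and bits $c_1,c_2,c_3$, we have $(a+c_1+c_2+c_3-3)_+=a\,c_1c_2c_3$. Summing such terms selects the update prescribed by the state and the two top bits.

One step is therefore computed by a fixed map $\Phi:\mathbb R^d\to\mathbb R^d$ composed of rational linear maps and coordinatewise positive parts. The initial vector is rational and has polynomial length, because both stacks end in zeros.

*Making the map monotone.* Represent a vector as a difference $y^+-y^-$. Write each linear map as $E=E^+-E^-$ with nonnegative matrices $E^\pm$, and replace it by
$$(y^+,y^-)\mapsto(E^+y^++E^-y^-,\ \ E^+y^-+E^-y^+).$$
Replace each positive part by $(y^+,y^-)\mapsto(\max(y^+,y^-),\ y^-)$.

The resulting map $\Psi$ on $\mathbb R^{2d}$ acts as $\Phi$ on differences. It is monotone, and each of its coordinates is a maximum of finitely many linear functions. Hence $K_0=\{(y,y'):y'\ge\Psi(y)\}$ is a fixed polyhedral cone.

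*Squaring.* Let
$$K_{k+1}=\{(y,y''):\exists y'\ \ (y,y')\in K_k,\ (y',y'')\in K_k\}.$$
By monotonicity and induction, $K_k=\{(y,y'):y'\ge\Psi^{2^k}(y)\}$. By Lemma 2, $O(m)$ players realize $K_m$.

*Reading the answer.* Let $y^0$ represent the initial configuration. Let $\alpha^+,\alpha^-$ be the two coordinates of $\Psi^{2^m}(y^0)$ that belong to the accepting state. Then $\alpha^+-\alpha^-$ is $1$ if the machine accepts and $0$ otherwise.

Substitute $y=\lambda y^0$ with $\lambda\ge0$ into $K_m$, and project. Since $\Psi$ is positively homogeneous, this realizes the cones
$$G^\pm=\{(\lambda,s):\lambda\ge0,\ s\ge\lambda\alpha^\pm\}.$$
The cone $G^-$ is generated by $(1,\alpha^-)$ and $(0,1)$. So $(-s,\lambda)\in(G^-)^*$ exactly when $\lambda\ge0$ and $s\le\lambda\alpha^-$. We can therefore realize
$$K=\{\lambda:\exists s\ \ (\lambda,s)\in G^+,\ (-s,\lambda)\in(G^-)^*\}=\{\lambda\ge0:\lambda\alpha^+\le\lambda\alpha^-\}.$$
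This cone is $\{0\}$ if the machine accepts and $\mathbb R_{\ge0}$ otherwise.

Dualize twice as in Lemma 2. The resulting player has labels $\pm1$, and over its VISER strategies the expected label $v$ ranges over $K\cap[-1,1]$.

Give a last player a safe action paying $1/2$ and a second action paying $1-v$. If the machine accepts, then $p_N=1$. Otherwise $p_N=1/2$, and only the safe action is optimal. ∎
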